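\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{parskip}
\usepackage[sc]{mathpazo}
\usepackage{tcolorbox}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{alg}[theorem]{Mechanism}
\newtheorem{example}[theorem]{Example}

\title{The General Graph Matching Game:\\ Approximate Core via a Local Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Faigle and Kern, and later Vazirani, showed that the matching game on any graph with non-negative edge weights has an imputation in the $2/3$-approximate core. Such an imputation can be found in polynomial time, and no larger factor works for all graphs. Their proofs go through the fractional matching LP.

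We give a proof that uses no linear programming and no structure theory of matchings. Each edge of a maximum weight matching divides its own weight among its two endpoints and at most one other agent, by an explicit formula. The formula works because no exchange that brings in one or two edges can improve the matching. The resulting imputation, which in general differs from Vazirani's, distributes the entire worth of the game and is computed from the matching in linear time.
\end{abstract}

\section{Introduction}
\label{sec.intro}

In the matching game, agents are the vertices of an edge-weighted graph, and a coalition can earn the weight of the best matching among its members. The customary illustration \cite{EK01,BKP12} is a tennis club that enters doubles teams in a tournament and must share the prize money so that no group of members wants to leave. The ways of doing so form the {\em core}. Shapley and Shubik \cite{SS71} proved that the core is non-empty for bipartite graphs. For a triangle with unit weights it is empty.

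The main theorem of Vazirani \cite{Vaz22} gives, in polynomial time, an imputation under which every coalition receives at least $2/3$ of what it could earn alone. As Kumabe and Yoshida \cite{KY24} point out, an LP-based imputation with this guarantee already appears in the work of Faigle and Kern \cite{FK93}. Vazirani's proof doubles the graph to make it bipartite, and obtains from bipartite matching theory and LP-duality an optimal half-integral matching and an optimal dual. It then reduces the fractional edges to disjoint odd cycles and rounds each cycle with the help of complementary slackness. Xiao, Lu and Fang \cite{XLF21}, who extend the theorem to $b$-matchings, follow the same plan with a quicker rounding step.

Another route is to quote a bound on the integrality gap of the LP and convert it into an imputation by strong duality. The bound follows from Edmonds' description of the matching polytope \cite{Edm65}, and is also a special case of results on hypergraph matchings \cite{FKS93,CL12}. This route is short to state, but the work is then done by the quoted theorems.

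Our proof, in Section \ref{sec.core}, needs none of these ingredients, not even the bipartite case. The club fields a maximum weight matching, and each team cuts its earnings into thirds. Each of the two partners keeps one third. The last third is divided among the partners and at most one outsider, according to the best and second best alternatives open to {\em one} of the partners. The payments add up to the worth of the game by construction, and the factor $2/3$ follows from an exchange inequality. The existence proof quotes no outside result. For the running time we quote only that a maximum weight matching can be found in polynomial time \cite{Edm65}.

The exchanges themselves are well known. They are short augmentations of the kind used in the $(2/3-\epsilon)$-approximation algorithms of Drake and Hougardy \cite{DH03} and Pettie and Sanders \cite{PS04}. Our gains are the gains of the ``arms'' of \cite{PS04}, truncated at zero, and keeping the two best arms at a vertex is a device from the same work for finding a good augmentation. Those papers compare the current matching with an optimal integral one. Also standard is the factor $1/2$ obtained by splitting each matched edge equally between its ends; see, e.g., \cite{KY24}. Our contribution is the rule that turns the two best gains into payments. To our knowledge, this rule and the resulting proof are new.

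Vazirani states his theorem for a particular imputation, an optimal dual solution scaled by multipliers in $[2/3,1]$. Ours is a different imputation with the same worst-case guarantee. His has the additional property of doing better on graphs without short odd cycles. In Section \ref{sec.LP} we deduce the integrality gap from our imputation and, for completeness, verify his imputation and its improved factor as well. That last verification is the argument of \cite{XLF21}, and we claim no new simplification there. In Section \ref{sec.discussion} we address a question of \cite{Vaz22} on limited transfers: the factor $2/3$ remains attainable when each agent may receive money from only one team other than her own.

\section{Definitions and Preliminary Facts}
\label{sec.prelim}

Throughout, $G=(V,E)$ is a finite simple graph with a weight $w_{ij}=w_{ji}\geq 0$ on each edge $(i,j)$. We put $w_{ij}=0$ when $(i,j)\notin E$; in particular, $w_{ii}=0$. The total weight of a matching $M$ is written $w(M)$. In statements about polynomial time, the weights are rational.

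\begin{definition}
The {\em matching game} on $(G,w)$ has $V$ as its set of agents. The {\em worth} $p(S)$ of a coalition $S\subseteq V$ is the largest weight of a matching with all its endpoints in $S$.
\end{definition}

\begin{definition}
\label{def.core}
Let $0<\alpha\leq 1$. Following \cite{Vaz22}, we call $t:V\to\mathbb{R}_{\geq 0}$ an {\em imputation in the $\alpha$-approximate core} if
\begin{enumerate}
\item $\sum_{u\in V} t_u\leq p(V)$, and
\item $\sum_{u\in S} t_u\geq \alpha\cdot p(S)$ for every $S\subseteq V$.
\end{enumerate}
\end{definition}

For non-negative $t$, the second condition holds as soon as
\begin{equation}
\label{eq.edge}
t_u+t_\ell\ \geq\ \alpha\cdot w_{u\ell}\qquad\text{for every }(u,\ell)\in E.
\end{equation}
To see this, add (\ref{eq.edge}) over the edges of a best matching inside $S$.

\section{A $2/3$-Approximate Core via a Local Exchange}
\label{sec.core}

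Fix a maximum weight matching $M$, and call its edges {\em teams}. Let $m_\ell$ be the weight of the team containing agent $\ell$, with $m_\ell=0$ if $\ell$ is unmatched. For $u,\ell\in V$, define the {\em gain}
\[ g(u,\ell)\ =\ \max\{0,\ w_{u\ell}-m_\ell\}. \]
This is what $u$ would have left after pairing with $\ell$ and compensating the team that $\ell$ abandons. Note that $g(u,\ell)>0$ only if $(u,\ell)\in E\setminus M$.

\begin{lemma}
\label{lem.exchange}
The gains satisfy:
\begin{enumerate}
\item If $u$ is unmatched, then $g(u,\ell)=0$ for all $\ell\in V$.
\item If $(i,j)\in M$ and $k,\ell\in V$ are distinct, then $g(i,k)+g(j,\ell)\leq w_{ij}$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf 1).} If $g(u,\ell)>0$, then deleting the team of $\ell$, if any, and adding $(u,\ell)$ gives a matching heavier than $M$.

{\bf 2).} Delete $(i,j)$ from $M$. If $g(i,k)>0$, delete the team of $k$, if any, and add $(i,k)$. If $g(j,\ell)>0$, delete the team of $\ell$, if any, and add $(j,\ell)$. The added edges are disjoint, since neither is $(i,j)$ and $k\neq\ell$. So we have a matching, and its weight is at least
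\[ w(M)-w_{ij}+g(i,k)+g(j,\ell). \]
(If $(k,\ell)\in M$, this team may be charged twice though deleted once, which only helps.) The weight cannot exceed $w(M)$, and the inequality follows.
\end{proof}

The mechanism below cuts the interval $[0,w_{ij}]$ at the two largest gains of $i$. The outer pieces are credited to $i$ and $j$, and the middle piece to the agent with whom $i$ gains most.

\begin{tcolorbox}[colback=white]
\begin{alg}
\label{alg.core}
{\bf (Sharing by Thirds)}

Start with $h_u=q_u=0$ for all $u\in V$. For each team, name its members $i$ and $j$ in either order, and do the following.
\begin{enumerate}
\item Choose $k\in V$ maximizing $g(i,k)$, and then $k'\in V\setminus\{k\}$ maximizing $g(i,k')$. Let $a=g(i,k)$ and $b=g(i,k')$.
\item Set $h_i=b$ and $h_j=w_{ij}-a$, and increase $q_k$ by $a-b$.
\end{enumerate}
Output $c_u=\frac13\,(m_u+h_u+q_u)$ for all $u\in V$.
\end{alg}
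\end{tcolorbox}

\begin{lemma}
\label{lem.cover}
The vectors $h$ and $q$ are non-negative, and $g(u,\ell)\leq h_u+q_\ell$ for all $u,\ell\in V$.
\end{lemma}

\begin{proof}
Every team has $a\geq b$. Hence $q\geq 0$, and $q_k\geq a-b$ for each team and its chosen $k$. If $u$ is unmatched, then $h_u=0$ and the first part of Lemma \ref{lem.exchange} applies. Otherwise $u$ is $i$ or $j$ for some team. For that team and every $\ell\neq k$,
\begin{align*}
g(i,\ell)&\leq b=h_i, & g(i,k)&=a=h_i+(a-b),\\
g(j,\ell)&\leq w_{ij}-g(i,k)=h_j, & g(j,k)&\leq w_{ij}-g(i,k')=h_j+(a-b).
\end{align*}
The top row holds by the choice of $k$ and $k'$, and the bottom row by the second part of Lemma \ref{lem.exchange}. This gives the inequality in all cases. Taking $\ell=k'$ in the left column shows that $h_i,h_j\geq 0$.
\end{proof}

\begin{theorem}
\label{thm.main}
For every graph with non-negative edge weights, the output $c$ of Mechanism \ref{alg.core} is an imputation in the $\frac23$-approximate core, and $\sum_{u\in V}c_u=p(V)$. It can be computed in polynomial time; given $M$, it takes $O(|V|+|E|)$ arithmetic operations and comparisons.
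\end{theorem}

\begin{proof}
By Lemma \ref{lem.cover}, $c\geq 0$. We check the conditions of Definition \ref{def.core} in turn.

{\bf 1).} A team $(i,j)$ contributes $2w_{ij}$ to $\sum_u m_u$, and $b+(w_{ij}-a)+(a-b)=w_{ij}$ to $\sum_u(h_u+q_u)$. Therefore $\sum_u c_u=w(M)=p(V)$.

{\bf 2).} Let $(u,\ell)\in E$. The definition of the gain and Lemma \ref{lem.cover}, used once in each direction, give
\[ w_{u\ell}\ \leq\ h_u+m_\ell+q_\ell \qquad\text{and}\qquad w_{u\ell}\ \leq\ h_\ell+m_u+q_u . \]
Their sum is $2w_{u\ell}\leq 3(c_u+c_\ell)$, which is (\ref{eq.edge}) with $\alpha=\frac23$.

As for the running time, $g(i,\cdot)$ vanishes outside the neighbors of $i$. So $k$ and $k'$ can be found in one scan of $i$ and its neighbors. The matching $M$ is found in polynomial time by Edmonds' algorithm \cite{Edm65}.
\end{proof}

The usual example shows that the factor cannot be raised.

\begin{example}
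\label{ex.tight}
Let $G$ be a triangle with unit weights, so that $p(V)=1$. If $t$ is in the $\alpha$-approximate core, then adding the conditions for the three pairs gives $3\alpha\leq 2\sum_u t_u\leq 2$. Hence $\alpha\leq\frac23$. On this graph Mechanism \ref{alg.core} takes $k$ to be the unmatched agent, finds $a=1$ and $b=0$, and pays $\frac13$ to everyone.
\end{example}

\section{What Does the Linear Program Add?}
\label{sec.LP}

The proof of Theorem \ref{thm.main} is complete and uses nothing from this section. Here we relate it to the statements of \cite{Vaz22} that mention the LP.

\begin{definition}
A {\em fractional matching} is a vector $x\in\mathbb{R}^E_{\geq 0}$ whose sum over the edges at any vertex is at most $1$. Its weight is $w(x)=\sum_{(u,\ell)\in E}w_{u\ell}x_{u\ell}$. A {\em cover} is a vector $v\in\mathbb{R}^V_{\geq0}$ with $v_u+v_\ell\geq w_{u\ell}$ on every edge. It is {\em minimum} if it minimizes $\sum_u v_u$.
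\end{definition}

In earlier proofs the bound on the integrality gap is the step that does the work. Here it is a consequence.

\begin{theorem}
\label{thm.gap}
Every fractional matching $x$ satisfies $p(V)\geq\frac23\,w(x)$, and the constant $\frac23$ is best possible. Moreover, $\frac23\,v$ is in the $\frac23$-approximate core for every minimum cover $v$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm.main}, $\frac32\,c$ is a cover of total value $\frac32\,p(V)$. Hence
\[ w(x)\ \leq\ \frac32\sum_{(u,\ell)\in E}(c_u+c_\ell)\,x_{u\ell}\ \leq\ \frac32\sum_{u\in V}c_u\ =\ \frac32\,p(V). \]
Equality holds in Example \ref{ex.tight} with $x=\frac12$ on every edge. A minimum cover $v$ has total value at most $\frac32\,p(V)$, so $\frac23\,v$ satisfies the first condition of Definition \ref{def.core}. It satisfies (\ref{eq.edge}) with $\alpha=\frac23$ because $v$ is a cover.
\end{proof}

What the LP does add is a better factor on special graphs. Vazirani's mechanism starts from a minimum cover $v$ and a maximum weight fractional matching $x$ whose support is a vertex-disjoint union of single edges, with value $1$, and odd cycles, with value $\frac12$ on each edge. Such a pair always exists and can be found in polynomial time \cite{Bal65,BKP12,Vaz22}. The mechanism sets $f(u)=1-1/|C|$ if $u$ lies on one of these cycles $C$, sets $f(u)=1$ otherwise, and pays $f(u)\,v_u$ to agent $u$. We verify this imputation by the rounding argument of \cite{XLF21}.

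\begin{proposition}[Vazirani \cite{Vaz22}]
\label{prop.mult}
For any such $x$ and $v$, the payments $f(u)\,v_u$ are in the $\alpha$-approximate core, where $\alpha=\min_u f(u)\geq\frac23$. If $G$ has no odd cycle shorter than $2r+1$, then $\alpha\geq\frac{2r}{2r+1}$.
\end{proposition}

\begin{proof}
The bounds on $\alpha$ are immediate, and (\ref{eq.edge}) holds because $v$ is a cover. Since $x$ and $v$ are optimal for a pair of dual LPs, complementary slackness gives $w_{u\ell}=v_u+v_\ell$ on the support of $x$, and $v_u=0$ at every vertex that the support misses. From each cycle $C$ remove a vertex of least $v$-value, and match the remaining path perfectly. Together with the edges of value $1$, this gives a matching $T$ with
\[ p(V)\ \geq\ w(T)\ =\ \sum_{u\in V}v_u-\sum_C\min_{u\in C}v_u\ \geq\ \sum_{u\in V}f(u)\,v_u , \]
since the minimum over a cycle is at most the average.
\end{proof}

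For bipartite graphs, Proposition \ref{prop.mult} gives $\alpha=1$, so it contains the Shapley--Shubik theorem that the core is non-empty. Mechanism \ref{alg.core} does not have this property. On a path with three vertices and unit weights, with the middle vertex as $i$, it pays $\frac13$ to everyone. The factor $\frac23$ can thus be reached without solving the bipartite case exactly, and this is where our proof saves its work.

\section{Discussion}
\label{sec.discussion}

Vazirani \cite{Vaz22} asks which factor is achievable if each agent may receive transfers from only a few others. Suppose that each team may divide its earnings freely between its two members, and count the payments that leave a team. In Mechanism \ref{alg.core}, team $(i,j)$ pays
\[ \frac{w_{ij}+b}{3}\ \text{ to } i,\qquad \frac{2w_{ij}-a}{3}\ \text{ to } j,\qquad \frac{a-b}{3}\ \text{ to } k, \]
so it pays at most one outsider. The proof of Lemma \ref{lem.cover} needs only that $q\geq 0$ and that $q_k\geq a-b$ for each team that chose $k$. We may therefore take $q_k$ to be the largest of these amounts instead of their sum. One team attaining the maximum pays $k$, and the others keep the money. Hence the factor $\frac23$ is attained even when each agent receives money from at most one team other than her own.

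If no money may leave a team, the best factor is $\frac12$. The payments $m_u/2$ attain it: we have $w_{u\ell}\leq m_u+m_\ell$, since otherwise $(u,\ell)$ could profitably replace the teams of $u$ and $\ell$. No more is possible in the unit triangle, where the unmatched agent gets nothing and one of her neighbors gets at most $\frac12$.

We leave open whether longer exchanges lead to an equally explicit rule with factor $\frac{2r}{2r+1}$ on graphs with no odd cycle shorter than $2r+1$.

\end{document}
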